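\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{{\sf N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vt}{\bm{t}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\vzeta}{\bm{\zeta}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
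\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bDelta}{\mathbf{\Delta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\title{A Short Proof of the Polynomial Spike Expansion\\ after One Gradient Step in Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Moniri, Lee, Hassani and Dobriban states that one gradient step of size $n^\alpha$, $\alpha<1/2$, changes the feature matrix of a two-layer network by finitely many rank-one polynomial spikes, up to an error of operator norm $o(\sqrt n)$. Young, Mont\'ufar and Sonthalia recently observed that the printed formula for the spikes omits variance terms. They proved a corrected expansion for polynomial truncations of the activation, but for isotropic inputs the untruncated case was left open. We give a short, self-contained proof of the corrected theorem for every Lipschitz activation, with the spikes in closed form and a polynomial error rate. The activation is never truncated. We condition on one coordinate of each input, obtain the spikes from a scalar Taylor expansion of the conditional mean, and bound the rest by a single variance inequality. The same proof gives the printed formula for the rank-one part of the update. For the true update, it gives the printed formula in every case in which that formula is valid, and we determine these cases exactly.
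\end{abstract}

\section{Introduction}

A single gradient step is the shortest training run in which a network can adapt its features to data, and it has become a standard model of feature learning \cite{DLS,Ba}. When the sample size $n$, the dimension $d$ and the width $N$ are proportional, the first-layer gradient $\bG$ is close in operator norm to a rank-one matrix $c_1\va\vbeta^\top$ \cite{Ba}. Here $\va$ is the second layer, $\vbeta$ is a noisy estimate of the teacher direction, and $c_k$ is the $k$-th Hermite coefficient of the activation.

Moniri, Lee, Hassani and Dobriban \cite{MLHD} asked what this does to the feature matrix on fresh inputs $\tX$. Their main theorem \cite[Theorem 3.1]{MLHD}, on which their other results rest, concerns step sizes $\eta\asymp n^\alpha$ with $\frac{\ell-1}{2\ell}<\alpha<\frac{\ell}{2\ell+2}$. It states that the trained feature matrix $\bF$ lies within $o(\sqrt n)$, in operator norm, of
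\begin{equation}\label{eq:Fell}
\bF_\ell:=\bF_0+\sum_{k=1}^{\ell}c_1^kc_k\eta^k(\tX\vbeta)^{\circ k}(\va^{\circ k})^\top ,
\end{equation}
where $\bF_0$ is the untrained feature matrix. The proof first replaces $\bG$ by $c_1\va\vbeta^\top$. It then truncates the Hermite series of the activation at a degree growing with $n$, bounds one random matrix for each degree, expands each Hermite polynomial binomially, and sums the cross terms.

The first of these steps loses a term. Young, Mont\'ufar and Sonthalia \cite{YMS} pointed out that the update also shifts the variance of each preactivation, and that \eqref{eq:Fell} can fail as a result. Their corrected expansion is derived by Wick calculus. For isotropic inputs, it applies only after the activation is replaced by a Hermite truncation of fixed degree. This leaves the following questions:
\begin{quote}
\textit{Does a spike expansion hold for the activation itself, for instance for the ReLU? Can it be proved without treating each Hermite degree separately? When is the original formula correct?}
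\end{quote}

\paragraph{Main Contributions.}
\begin{itemize}
\item We prove the spike expansion for every $\ell$ and every Lipschitz activation (Theorem~\ref{thm:main}). The step-size thresholds, the number of spikes and their right factors are those of \cite{MLHD}. The one change is that the monomial $(c_1t)^k$ becomes $\E(c_1t+\sqrt\kappa Z)^k$, where $Z\sim\normal(0,1)$ and $\kappa$ is explicit. We need neither higher derivatives of the activation nor a decay condition on $c_k$.

\item The proof splits the change in the features once, into a conditional mean and a centered part (Appendix~\ref{app:main}). It has no truncation level, cross terms or Wick products. The bound for the centered part also controls the gradient, so no result on neural networks is imported. Beyond textbook facts, we use only Rudelson's inequality for matrices with independent rows, a form of which is used in both \cite{MLHD} and \cite{YMS}.

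\item The theorem as printed in \cite{MLHD} is false in general, so we do not prove it verbatim in all cases. We show that it holds if and only if $\kappa c_k=0$ for $2\le k\le\ell$ (Corollary~\ref{cor:monomial}). We also prove \eqref{eq:Fell} unchanged, for all $\ell$, for the rank-one update on which the computation in \cite{MLHD} is carried out.
\end{itemize}

\subsection{Related Works}

\paragraph{Polynomial spikes.}
The closest works are \cite{MLHD} and \cite{YMS}. The hierarchy of spikes and its thresholds are due to the former. The failure of the monomial formula was identified in \cite[Proposition 8]{YMS}. The expansion in \cite[Theorem 5]{YMS} allows anisotropic and spiked inputs, weight decay and general losses, none of which we treat. It assumes a Rademacher second layer and an activation with a Lipschitz derivative. The truncation is removed there for smooth activations when the input spectrum decays as a power law \cite[Corollary 12]{YMS}, and its removal for non-decaying spectra is stated as an open problem. Theorem~\ref{thm:main} answers this question in the isotropic model of \cite{MLHD}. Hadamard powers of a spike also appear in other entrywise-transformed spiked models \cite{GKK,Fel,MH}.

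\paragraph{One-step feature learning.}
The splitting of the gradient by centering $\sigma'$ comes from \cite{Ba}, and the geometry of the rows of the remainder was studied in \cite{DKL}. Up to normalization, our $\kappa$ is the increase in bulk variance computed in \cite{CPD} at the scale $\alpha=1/2$. Conditioning on the coordinate of the input along the spike is the idea behind the conditional Gaussian equivalence of \cite{DKL,CPD}, and it is also used in \cite{DPC}. We borrow this conditioning, but need no equivalence principle.

\paragraph{Variance inequalities.}
Lemma~\ref{lem:variance} is not new. It is the linearized form of the geometric Brascamp--Lieb inequality for Gaussian measure (see \cite{CC,BCLM}), and a relative of the variance drop lemma of \cite{ABBN}. We include its short proof.

\section{Preliminaries}

{\bf Notation.}
We write $[n]=\{1,\dots,n\}$. The Euclidean, operator and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$. Scalar functions act entrywise, and $\circ$ marks entrywise products and powers. Throughout, $Z$ and $Z'$ are $\normal(0,1)$ variables, independent of each other and of everything else. For random $A_n$ and deterministic $B_n>0$, we write $A_n\prec B_n$, or $A_n=O_\prec(B_n)$, if
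\[
\mathbb{P}(|A_n|>n^\delta B_n)\to0\qquad\text{for every }\delta>0 .
\]
When $A_n$ carries indices $i\in[n]$ or $j\in[N]$, this refers to the maximum of $|A_n|$ over those indices.

\subsection{Problem Setting}

The model and the normalization are those of \cite{MLHD}. The following objects are independent:
\begin{itemize}
\item two samples $\bX,\tX\in\R^{n\times d}$, with i.i.d.\ $\normal(0,\bI_d)$ rows $\vx_i$ and $\tx_i$;
\item a teacher direction $\vbeta_\star\sim\normal(0,\bI_d/d)$ and noise $\bm\ep\sim\normal(0,\sigma_\ep^2\bI_n)$;
\item a first layer $\bW_0\in\R^{N\times d}$, with i.i.d.\ rows $\vw_j$ uniform on the unit sphere;
\item a second layer $\va\sim\normal(0,\bI_N/N)$.
\end{itemize}
The labels of the first sample are $\vy=\sigma_\star(\bX\vbeta_\star)+\bm\ep$, and the initial predictions are $\hat\vy=N^{-1/2}\sigma(\bX\bW_0^\top)\va$. The negative gradient of $\frac1{2n}\|\vy-\hat\vy\|_2^2$ in the first layer, multiplied by $\sqrt N$, is the matrix $\bG\in\R^{N\times d}$ with rows
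\begin{equation}\label{eq:grad}
\vg_j=\frac{a_j}{n}\,\bX^\top\big[(\vy-\hat\vy)\circ\sigma'(\bX\vw_j)\big].
\end{equation}
The feature matrices before and after a step of size $\eta$ are
\[
\bF_0=\sigma(\tX\bW_0^\top),\qquad \bF=\sigma\big(\tX(\bW_0+\eta\bG)^\top\big).
\]
We put $\vbeta=\bX^\top\vy/n$ and $\vu=\vbeta/\|\vbeta\|_2$, with $\vu$ any fixed unit vector if $\vbeta=0$.

\subsection{Conditions}

The functions $\sigma,\sigma_\star$ and the noise level $\sigma_\ep\ge0$ do not depend on $n$.

\begin{condition}[Proportional limit]\label{cond:limit}
As $n\to\infty$, $d/n\to\phi\in(0,\infty)$ and $d/N\to\psi\in(0,\infty)$.
\end{condition}

\begin{condition}[Teacher]\label{cond:teacher}
The function $\sigma_\star$ is Lipschitz and $\E\sigma_\star(Z)=0$. We set $c_\star^2=\E\sigma_\star(Z)^2$.
\end{condition}

\begin{condition}[Activation]\label{cond:act}
The function $\sigma$ is $L$-Lipschitz for some $L$. We set $c_k=\E[\sigma(Z)H_k(Z)]/k!$, where $H_k$ is the $k$-th probabilist's Hermite polynomial.
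\end{condition}

These are implied by Conditions 2.1--2.4 of \cite{MLHD}. We read the bounded almost-everywhere derivative assumed there in the usual way, as saying that $\sigma$ is Lipschitz. This is what gives Stein's identity $c_1=\E\sigma'(Z)$, which underlies the approximation $\bG\approx c_1\va\vbeta^\top$.

\section{Analysis of the Feature Matrix}

We start with the gradient. Each neuron moves along the common direction $\vbeta$, and also by a comparable amount along a direction of its own. The size of the second movement is measured by
\begin{equation}\label{eq:kappa}
\kappa=\frac dn\,(c_\star^2+\sigma_\ep^2)\Var\sigma'(Z).
\end{equation}
This number is zero if $\sigma$ is affine or the labels vanish identically. Otherwise it stays bounded away from zero and infinity.

\begin{lemma}[Shape of the gradient]\label{lem:grad}
Under Conditions \ref{cond:limit}--\ref{cond:act}, there are matrices $\bB,\bR\in\R^{N\times d}$, determined by $(\bX,\vbeta_\star,\bm\ep,\bW_0,\va)$, such that
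\[
\bG=c_1\va\vbeta^\top+\diag(\va)\bB+\bR,\qquad \|\bB\|_\op\prec1,\qquad\|\bR\|_\Fr\prec n^{-1/2},
\]
and the rows of $\bB$ satisfy $\vb_j\perp\vw_j$, $\vb_j\perp\vu$ and $\|\vb_j\|_2^2=\kappa$.
\end{lemma}

On a fresh input, $\vb_j$ contributes an independent Gaussian variable of variance $\kappa$. This leads to the polynomials
\[
p_k(t)=\E\big(c_1t+\sqrt\kappa\,Z\big)^k .
\]
The first three are $p_1(t)=c_1t$, $p_2(t)=c_1^2t^2+\kappa$ and $p_3(t)=c_1^3t^3+3\kappa c_1t$.

\begin{theorem}[Spike expansion]\label{thm:main}
Assume Conditions \ref{cond:limit}--\ref{cond:act}. Fix an integer $\ell\ge1$, and let $\eta\asymp n^\alpha$ with $0\le\alpha<\frac{\ell}{2\ell+2}$. Then
\begin{align}
\bF&=\bF_0+\sum_{k=1}^{\ell}c_k\eta^k\,p_k(\tX\vbeta)(\va^{\circ k})^\top+\bDelta,\label{eq:main}\\
\sigma\big(\tX(\bW_0+\eta c_1\va\vbeta^\top)^\top\big)&=\bF_\ell+\bDelta',\label{eq:rankone}
\end{align}
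where $\bF_\ell$ is defined in \eqref{eq:Fell} and
\begin{equation}\label{eq:rate}
\|\bDelta\|_\op+\|\bDelta'\|_\op\prec\eta+n\big(\eta/\sqrt n\big)^{\ell+1}.
\end{equation}
In particular, both errors are $o(\sqrt n)$ with probability $1-o(1)$.
\end{theorem}

No lower bound $\alpha>\frac{\ell-1}{2\ell}$ is needed, so the expansion also covers the boundary step sizes.

\paragraph{Proof Idea.}
Since $\sigma$ is Lipschitz, the entries of $\bF-\bF_0$ have size about $r=\eta/\sqrt n$. Discard $\bR$ and condition on $\tX\vu$. The entry $(i,j)$ now depends on $\tx_i$ only through a plane attached to neuron $j$, and the projections onto these planes sum to a matrix of norm $O_\prec(1)$. After centering, the matrix therefore obeys the bound that one would have for independent entries, namely $r\sqrt n=\eta$. Its mean can be computed one entry at a time from the function $t\mapsto\E\sigma(Z+t)$. This function is smooth even when $\sigma$ is not, and its Taylor coefficients are the $c_k$.

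\medskip
Comparing \eqref{eq:main} with \eqref{eq:Fell} shows exactly when \cite[Theorem 3.1]{MLHD} holds as printed.

\begin{corollary}[Validity of the monomial formula]\label{cor:monomial}
Assume Conditions \ref{cond:limit}--\ref{cond:act} and $c_1\neq0$, and let $\eta\asymp n^\alpha$ with $\frac{\ell-1}{2\ell}<\alpha<\frac{\ell}{2\ell+2}$. If $\kappa c_k=0$ for all $2\le k\le\ell$, then $\|\bF-\bF_\ell\|_\op=o(\sqrt n)$ with probability $1-o(1)$. Otherwise, $\|\bF-\bF_\ell\|_\op/\sqrt n\to\infty$ in probability.
\end{corollary}

The printed statement is thus always correct for $\ell=1$. For $\ell=2$ it omits the matrix $c_2\kappa\eta^2\bm 1_n(\va^{\circ2})^\top$, whose norm has order $\eta^2\gg\sqrt n$ unless $c_2\kappa=0$. For the shifted ReLU, $c_2=1/(2\sqrt{2\pi})$ and $\Var\sigma'(Z)=1/4$, so this term is present. The description of the principal components in \cite[Theorem 3.2]{MLHD} carries over with $p_k$ in place of the monomials.

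\begin{corollary}[Leading singular vectors]\label{cor:subspace}
In the setting of Corollary~\ref{cor:monomial}, suppose that $c_0=0$, that $c_1,\dots,c_\ell\ne0$, and that $c_\star^2+\sigma_\ep^2>0$. Then the orthogonal projections onto the span of the top $\ell$ left singular vectors of $\bF$ and onto $\operatorname{span}\{p_k(\tX\vbeta)\}_{k\in[\ell]}$ differ by $o_{\mathbb P}(1)$ in operator norm.
\end{corollary}

\paragraph{Proof Idea.}
The $k$-th spike has norm of order $nr^k$, which exceeds $\sqrt n$ by a power of $n$ for $k\le\ell$. When $k\ge2$ and $\kappa>0$, the same is true of its difference from the monomial spike. The singular vectors are then located by Wedin's theorem, as in \cite{MLHD}.

\section{Conclusion}

The polynomial spikes created by one gradient step are the Taylor expansion of a conditional mean, and the fluctuation around that mean has norm $O_\prec(\eta)$. These two facts prove the expansion for all Lipschitz activations and all $\alpha<1/2$. They also show that the full-rank part of the gradient affects the spikes through the single number $\kappa$.

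\paragraph{Future Work.}
The limiting training and test errors in \cite[Section 4]{MLHD} are computed from $\bF_\ell$. We have not rederived them, and for $\ell\ge2$ they should be recomputed from \eqref{eq:main}. It would also be useful to extend the present argument to the anisotropic inputs of \cite{YMS}.

\appendix

\section{Additional Notation and Standard Estimates}

We write $\rho_j=\vw_j^\top\vu$, $\xi_i=\tx_i^\top\vu$ and $\theta_i=\tx_i^\top\vbeta=\|\vbeta\|_2\,\xi_i$. The letters $c,C$ denote positive constants.

The relation $\prec$ is preserved by finite sums and products. By Markov's inequality and a union bound, polynomially many variables whose $L^p$ norms are at most $C_pB_n$, for every $p$, have maximum $O_\prec(B_n)$. This applies with $B_n=n^{-1/2}$ to centered averages of $\Theta(n)$ independent copies of a fixed variable with all moments finite. Together with the standard bound on the norm of a matrix with independent sub-Gaussian rows \cite[Chapter 4]{Ver}, it gives
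\begin{equation}\label{eq:standard}
\begin{gathered}
\|\bX\|_\op,\ \|\tX\|_\op\prec\sqrt n,\qquad
\|\bW_0\|_\op,\ y_i,\ \|\vbeta\|_2,\ \xi_i,\ \theta_i\prec1,\\
a_j,\ \rho_j,\ \vw_j^\top\vbeta_\star,\ \|\vbeta_\star\|_2-1\prec n^{-1/2}.
\end{gathered}
\end{equation}
Here we used $\|\vbeta\|_2\le\|\bX\|_\op\|\vy\|_2/n$ and the independence of $\vu$ from $(\bW_0,\tX)$. Below we use \eqref{eq:standard} freely, and we work on the event $\max_j|\rho_j|\le1/2$, which has probability $1-o(1)$.

\section{Basic Lemmas}

In this section, $\bPi_1,\dots,\bPi_N$ are orthogonal projections on a Euclidean space $\R^q$, and $K=\|\sum_j\bPi_j\|_\op$.

\begin{lemma}[Variance inequality]\label{lem:variance}
Let $\vz\sim\normal(0,\bI_q)$, and let $f_j(\vz)$ be square integrable and depend only on $\bPi_j\vz$. Then $\Var\sum_jf_j(\vz)\le K\sum_j\Var f_j(\vz)$.
\end{lemma}

\begin{proof}
Let $\bT_k(f)$ be the $k$-th derivative at zero of $\vt\mapsto\E f(\vz+\vt)$, arranged as a $q\times q^{k-1}$ matrix. Its entries are the inner products of $f$ with the multivariate Hermite polynomials of degree $k$, so Parseval's identity reads $\Var f(\vz)=\sum_{k\ge1}\|\bT_k(f)\|_\Fr^2/k!$. Since $\E f_j(\vz+\vt)$ depends only on $\bPi_j\vt$, we have $\bT_k(f_j)=\bPi_j\bT_k(f_j)$. The block matrix $[\bPi_1\ \cdots\ \bPi_N]$ has operator norm $\sqrt K$, and hence
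\[
\Big\|\sum_j\bT_k(f_j)\Big\|_\Fr^2=\Big\|\sum_j\bPi_j\bT_k(f_j)\Big\|_\Fr^2\le K\sum_j\|\bT_k(f_j)\|_\Fr^2 .
\]
Divide by $k!$ and sum over $k\ge1$.
\end{proof}

\begin{lemma}[From entries to operator norm]\label{lem:norm}
Let $\vz_1,\dots,\vz_n$ be i.i.d.\ $\normal(0,\bI_q)$, and let $p\ge2$. Suppose that each entry $M_{ij}$ of $\bM\in\R^{n\times N}$ is a function of $\bPi_j\vz_i$, with mean zero and $L^p$ norm at most $\tau$. Then, for an absolute constant $C$,
\[
\E\|\bM\|_\op^2\le C\tau^2\big(nK+n^{2/p}N\log(2N)\big).
\]
\end{lemma}

\begin{proof}
Rudelson's inequality \cite{Rud}, in the form given in \cite[Theorem 5.1]{Tro}, states that independent random vectors $\vm_i\in\R^N$ satisfy
\[
\E\Big\|\sum_i\vm_i\vm_i^\top\Big\|_\op\le2\Big\|\sum_i\E\,\vm_i\vm_i^\top\Big\|_\op+C\log(2N)\,\E\max_i\|\vm_i\|_2^2 .
\]
Apply it to the rows of $\bM$. For a unit vector $\vv$, Lemma~\ref{lem:variance} gives $\E(\vv^\top\vm_i)^2\le K\tau^2$, so the first term is at most $2nK\tau^2$. For the second, $\E\max_i\|\vm_i\|_2^2\le(\sum_i\E\|\vm_i\|_2^p)^{2/p}\le n^{2/p}N\tau^2$.
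\end{proof}

We apply this lemma conditionally on variables other than the $\vz_i$. Suppose that $K\prec1$, and that for each fixed $p$ the conditional $L^p$ norms of the entries are $O_\prec(\tau)$, with $\tau$ deterministic. Markov's inequality, with $p$ arbitrarily large, then gives
\begin{equation}\label{eq:tool}
\|\bM\|_\op\prec\tau\sqrt n .
\end{equation}

\section{Proof of Lemma \ref{lem:grad}}

The function $s=\sigma'-c_1$ is bounded, and $\E s(Z)=0$ by Stein's identity. Let $\bH$ be the matrix with rows
\[
\vh_j=\frac1n\bX^\top\big[\vy\circ s(\bX\vw_j)\big],\qquad\text{so that}\qquad \bH^\top=\frac1n\bX^\top\diag(\vy)\,s(\bX\bW_0^\top).
\]
Condition on $\bW_0$ and apply \eqref{eq:tool} with $\bPi_j=\vw_j\vw_j^\top$ and $K=\|\bW_0\|_\op^2$. This gives $\|s(\bX\bW_0^\top)\|_\op\prec\sqrt n$, and hence $\|\bH\|_\op\prec1$.

Since $\E\|\hat\vy\|_2^2=(n/N)\E\sigma(Z)^2=O(1)$, the term $\hat\vy$ contributes a vector of norm $O_\prec(1/n)$ to \eqref{eq:grad}. Therefore
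\[
\|\bG-c_1\va\vbeta^\top-\diag(\va)\bH\|_\Fr\prec n^{-1/2}.
\]
It remains to find $\bB$, with rows as in the statement, such that $\|\bH-\bB\|_\Fr\prec1$. If $\kappa=0$, then $\bH=0$ almost surely and we take $\bB=0$. Assume from now on that $\kappa>0$.

\paragraph{One row.} We claim that
\begin{equation}\label{eq:row}
\vh_j^\top\vw_j\prec n^{-1/2},\qquad \|\vh_j\|_2-\sqrt\kappa\prec n^{-1/2}.
\end{equation}
Let $\ve_j$ be the normalized projection of $\vbeta_\star$ onto $\vw_j^\perp$, so that $\|\vbeta_\star-\ve_j\|_2\prec n^{-1/2}$. Replacing $\vbeta_\star$ by $\ve_j$ moves $\vy$ by $O_\prec(1)$, and $\vh_j$ by $O_\prec(n^{-1/2})$, in Euclidean norm. It therefore suffices to prove \eqref{eq:row} for the vector
\[
\frac1n\sum_{i=1}^n\zeta_i\vx_i,\qquad \zeta_i=\big(\sigma_\star(\vx_i^\top\ve_j)+\ep_i\big)\,s(\vx_i^\top\vw_j).
\]
Condition on $\vw_j$ and $\ve_j$, and use an orthonormal basis that begins with these two vectors. The two factors of $\zeta_i$ are independent and centered. Hence $\zeta_i\,\vx_i^\top\vw_j$ and $\zeta_i\,\vx_i^\top\ve_j$ have mean zero, and the first two coordinates of the vector are $O_\prec(n^{-1/2})$. Given $\vzeta$, the other $d-2$ coordinates are i.i.d.\ $\normal(0,\|\vzeta\|_2^2/n^2)$. Their squares sum to
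\[
\frac{\|\vzeta\|_2^2}{n}\cdot\frac{\chi^2_{d-2}}{n}=\frac dn\,\E\zeta_1^2+O_\prec(n^{-1/2})=\kappa+O_\prec(n^{-1/2}),
\]
which proves \eqref{eq:row}.

\paragraph{Rounding.} Let $\bQ_j$ be the projection onto $\operatorname{span}\{\vw_j,\vu\}$. Take $\vb_j$ to be a vector nearest to $\vh_j$ among those of length $\sqrt\kappa$ in the kernel of $\bQ_j$. Then, using $|\rho_j|\le1/2$ for the second bound,
\[
\|\vh_j-\vb_j\|_2\le2\|\bQ_j\vh_j\|_2+\big|\|\vh_j\|_2-\sqrt\kappa\big|,\qquad
\|\bQ_j\vh_j\|_2^2\le2(\vh_j^\top\vw_j)^2+2(\vh_j^\top\vu)^2 .
\]
Now \eqref{eq:row} and $\sum_j(\vh_j^\top\vu)^2\le\|\bH\|_\op^2\prec1$ give $\|\bH-\bB\|_\Fr\prec1$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $r=\eta/\sqrt n$ and $t_j=\eta a_j$, so that $t_j\prec r$. Removing the term $\bR$ of Lemma~\ref{lem:grad} from $\bG$ changes $\bF$ by at most $L\eta\|\tX\|_\op\|\bR\|_\Fr\prec\eta$ in Frobenius norm. We may therefore replace $\bF-\bF_0$ by the matrix $\bD$ with entries
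\[
D_{ij}=\sigma(Y_{ij}+t_jU_{ij})-\sigma(Y_{ij}),\qquad Y_{ij}=\tx_i^\top\vw_j,\quad U_{ij}=c_1\theta_i+\tx_i^\top\vb_j .
\]
Let $\bP=\bI_d-\vu\vu^\top$ and $\vz_i=\bP\tx_i$. Condition on $(\bX,\vbeta_\star,\bm\ep,\bW_0,\va)$ and on $\xi_1,\dots,\xi_n$, and write $\E'$ for the conditional expectation. The $\vz_i$ are then independent standard Gaussian vectors in $\vu^\perp$, and
\[
Y_{ij}=\rho_j\xi_i+\vz_i^\top\bP\vw_j\sim\normal(\rho_j\xi_i,\,1-\rho_j^2),\qquad
U_{ij}=c_1\theta_i+\vz_i^\top\vb_j\sim\normal(c_1\theta_i,\,\kappa).
\]
These two variables are conditionally independent, because $\bP\vw_j\perp\vb_j$.

\paragraph{The centered part.}
The entry $D_{ij}$ is a function of $\bPi_j\vz_i$, where $\bPi_j$ is the projection onto $\operatorname{span}\{\bP\vw_j,\vb_j\}$. The two spanning vectors are orthogonal, with squared lengths $1-\rho_j^2\ge1/2$ and $\kappa$. Thus
\[
\Big\|\sum_j\bPi_j\Big\|_\op\le2\|\bW_0\|_\op^2+\kappa^{-1}\|\bB\|_\op^2\prec1,
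\]
where the second term is absent if $\kappa=0$. Also $|D_{ij}|\le L|t_jU_{ij}|$, so each conditional $L^p$ norm of $D_{ij}-\E'D_{ij}$ is $O_\prec(r)$. By \eqref{eq:tool},
\begin{equation}\label{eq:centered}
\|\bD-\E'\bD\|_\op\prec r\sqrt n=\eta .
\end{equation}

\paragraph{The mean.}
Let $V_i=c_1\theta_i+\sqrt\kappa Z'$, which has the conditional law of $U_{ij}$. By independence,
\[
\E'D_{ij}=\E'\varphi_{ij}(Y_{ij}),\qquad\text{where}\quad\varphi_{ij}(x)=\E'\sigma(x+t_jV_i)-\sigma(x).
\]
The function $\varphi_{ij}$ is bounded by $L|t_j|\,\E'|V_i|\prec r$. By Pinsker's inequality, the total variation distance between the conditional law of $Y_{ij}$ and $\normal(0,1)$ is at most
\[
\tfrac12\big(\rho_j^2\xi_i^2-\rho_j^2-\log(1-\rho_j^2)\big)^{1/2}\prec n^{-1/2}.
\]
Replacing $Y_{ij}$ by $Z$ and writing $m(t)=\E\sigma(Z+t)$, we obtain
\[
\E'D_{ij}=\E'm(t_jV_i)-m(0)+O_\prec(r/\sqrt n).
\]
Differentiating the Gaussian density gives, for $k\ge1$,
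\[
m^{(k)}(t)=\E[\sigma(Z+t)H_k(Z)]=\E\big[(\sigma(Z+t)-\sigma(t))H_k(Z)\big].
\]
Hence $m^{(k)}(0)=k!\,c_k$, and $|m^{(k)}(t)|\le L\sqrt{k!}$ for all $t$ by the Cauchy--Schwarz inequality. Taylor's theorem now gives $|m(t)-m(0)-\sum_{k=1}^\ell c_kt^k|\le L|t|^{\ell+1}$ on all of $\R$. Since $\E'V_i^k=p_k(\theta_i)$ and $\E'|V_i|^{\ell+1}\prec1$,
\begin{equation}\label{eq:mean}
\E'D_{ij}=\sum_{k=1}^{\ell}c_k\eta^k\,p_k(\theta_i)\,a_j^k+O_\prec\big(r/\sqrt n+r^{\ell+1}\big).
\end{equation}

\paragraph{Putting the two together.}
The errors in \eqref{eq:mean} form a matrix of Frobenius norm $O_\prec(\eta+nr^{\ell+1})$. With \eqref{eq:centered}, this proves the bound \eqref{eq:rate} for $\bDelta$. The argument used only the conclusion of Lemma~\ref{lem:grad}, and not the value of $\kappa$. The matrix $c_1\va\vbeta^\top$ satisfies that conclusion trivially, with $\bB=\bR=0$ and with $0$ in place of $\kappa$. In that case $p_k(t)$ becomes $c_1^kt^k$, which proves the bound for $\bDelta'$. Finally, the exponents $\alpha$ and $1-(\ell+1)(\frac12-\alpha)$ of the two terms in \eqref{eq:rate} are both less than $\frac12$ when $\alpha<\frac{\ell}{2\ell+2}$. \qed

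\section{Proofs of Corollaries \ref{cor:monomial} and \ref{cor:subspace}}

Let $\bS$ be the sum of the spikes in \eqref{eq:main}, and put $q_k(t)=p_k(t)-c_1^kt^k$. Since $q_1=0$,
\begin{equation}\label{eq:difference}
\bF-\bF_\ell=\sum_{k=2}^{\ell}c_k\eta^k\,q_k(\tX\vbeta)(\va^{\circ k})^\top+\bDelta .
\end{equation}
If $\kappa c_k=0$ for all $2\le k\le\ell$, the sum vanishes. This proves the first claim of Corollary~\ref{cor:monomial}.

In the remaining claims, $c_\star^2+\sigma_\ep^2>0$, and $\|\vy\|_2^2/n$ converges to this number in probability. Given $\vbeta_\star$ and $\vy$, the component of $\vbeta$ orthogonal to $\vbeta_\star$ has law $\normal(0,n^{-2}\|\vy\|_2^2\,\bI_{d-1})$. Together with $\|\vbeta\|_2\le\|\bX\|_\op\|\vy\|_2/n$, this shows that $c\le\|\vbeta\|_2\le C$ with probability $1-o(1)$. The empirical moment matrices of the samples $(\xi_i)$ and $(\sqrt Na_j)$ both converge to the positive definite matrix $(\E Z^{k+k'})_{0\le k,k'\le\ell}$. Therefore, with probability $1-o(1)$,
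\begin{equation}\label{eq:gram}
\|q(\tX\vbeta)\|_2\asymp\sqrt n\,|q|,\qquad\|q(\sqrt N\va)\|_2\asymp\sqrt n\,|q|,
\end{equation}
uniformly over polynomials $q$ of degree at most $\ell$, where $|q|$ is the Euclidean norm of the coefficient vector. Moreover $r\to0$, while $nr^\ell\ge n^{1/2+c}$ for large $n$ because $\alpha>\frac{\ell-1}{2\ell}$.

\paragraph{Second claim of Corollary~\ref{cor:monomial}.}
Here $\kappa>0$. For $k\ge2$, the coefficient of $t^{k-2}$ in $q_k$ is $\binom k2\kappa c_1^{k-2}$, so $|q_k|\asymp1$. By \eqref{eq:gram}, the $k$-th term of \eqref{eq:difference} has norm of order $|c_k|nr^k$. The first term with $c_k\neq0$ dominates the later terms and $\bDelta$. Hence $\|\bF-\bF_\ell\|_\op\ge cnr^\ell\gg\sqrt n$ with probability $1-o(1)$. \qed

\paragraph{Corollary~\ref{cor:subspace}.}
The polynomial $p_k$ has degree $k$, bounded coefficients and leading coefficient $c_1^k\ne0$. By \eqref{eq:gram}, the two matrices with columns $p_k(\tX\vbeta)$ and $(\sqrt N\va)^{\circ k}$, $k\in[\ell]$, each have smallest singular value at least $c\sqrt n$. So $\bS$ has rank $\ell$, its column space is $\operatorname{span}\{p_k(\tX\vbeta)\}_{k\in[\ell]}$, and its $\ell$-th singular value satisfies $s_\ell(\bS)\ge cnr^\ell$.

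Since $c_0=0$, the bound \eqref{eq:tool} with $\bPi_j=\vw_j\vw_j^\top$ gives $\|\bF_0\|_\op\prec\sqrt n$. Hence $\|\bF-\bS\|_\op\prec\sqrt n$. By Wedin's theorem \cite{Wed}, the two projections differ in operator norm by at most $C\|\bF-\bS\|_\op/s_\ell(\bS)$ whenever $\|\bF-\bS\|_\op\le s_\ell(\bS)/2$. This ratio tends to zero in probability. \qed

\end{document}
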